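# How many greedy sequences does a transportation problem need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adler, Hoffman and Shamir studied the networks in which one order of the arcs makes the greedy algorithm optimal, or feasible, for all feasible supplies and demands. We ask how many orders must be prepared for an arbitrary network so that one of them always succeeds.

For optimality with $n$ sources and $m$ destinations, $3\le n\le m$, the worst case lies between $(cm/n)^{n-2}$ and $(33m/n)^{n-2}$, where $c>0$ is an absolute constant. The same bounds hold for feasibility when $m\le n^2$, and an explicit graph requires $n!/2^{11n}$ orders. For larger $m$ the two questions separate: $n^{O(n)}$ orders suffice for feasibility, however many destinations there are. For integer costs between $0$ and $W$, the logarithm of the worst-case number is $\Theta(n\log 2r)$, where $r=\min\{m/n,\ n(W+1)\}$.

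*Keywords.* Transportation problem, greedy algorithms, Monge sequences, feasibility sequences, tournaments, lower bounds.

## 1. Introduction

In a transportation problem, goods held at $n$ sources are to be delivered to $m$ destinations at least total cost, using only certain admissible arcs. The greedy algorithm runs once through a prescribed list of the arcs and ships on each as much as the remaining supply and demand allow. For some networks a single list gives an optimal solution whenever the problem is feasible. Such a list is called an *optimality sequence*. A *feasibility sequence* is only required to give a feasible solution.

These sequences are useful when one network must be solved for many supply and demand vectors, but they exist only under strong conditions. It is natural to try to widen their scope by preparing several sequences, running each, and keeping the best result. Call a set of sequences an *optimality family* if every feasible problem on the network is solved optimally by one of its members, and define a *feasibility family* in the same way.

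Every network has a finite optimality family, since one can prepare a sequence for each basis that may be optimal. This takes at most $\binom{m+n-2}{n-1}$ sequences. For feasibility one may identify destinations with the same neighbors, so that $m\le 2^n$ and the bound becomes $2^{O(n^2)}$. In the other direction, disjoint hexagons easily force exponential growth in $n$. Our purpose is to locate the truth between these estimates.

The case of one sequence is well understood. Hoffman [9] characterized optimality sequences by the Monge condition, and Shamir and Dietrich [15] extended his theorem to problems with inadmissible arcs. Alon, Cosares, Hochbaum and Shamir [4] showed how to construct such sequences, and observed that one always exists when there are two sources. Adler, Hoffman and Shamir [1] proved that the graphs with a feasibility sequence are the chordal bipartite graphs, and carried the theory over to uncapacitated flow problems. See [2] for related greedy schemes and [7] for a survey. Luo and Yang [12] recently bounded the loss of the north-west corner rule when the Monge inequalities fail.

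Lower bounds for greedy algorithms that pursue several solutions, or receive advice, are known in other models [3,6,14]. In particular, Miyazaki [14] showed that about $\log n!$ bits of advice are necessary and sufficient for optimal online bipartite matching. Those bounds exploit the algorithm's ignorance of the unread part of the input, such as the rest of the graph. Here the graph and the costs are known when the sequences are chosen. We know of no earlier study of the size of optimality or feasibility families.

Our results are as follows.

- In Section 3 we show that $(n-1)\binom{m+n-3}{n-2}$ sequences always suffice for optimality. For $n=2$ this is the observation of [4].
- In Section 4 we construct networks for which this bound is tight up to a factor $2^{O(n)}$, for all $3\le n\le m$. Thus three sources may already require a number of sequences linear in $m$. When $m\le n^2$, the examples need that many sequences even for feasibility. The main step is a counting lemma for rankings of a tournament.
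- In Section 5 we prove that every graph with $n$ sources has a feasibility family of size $n^{O(n)}$. This matches our example up to the constant in the exponent. For integer costs in $[0,W]$ we obtain an optimality family of size $(W+1)^{n-2}n^{O(n)}$, and the power of $W+1$ is best possible.
- Section 6 gives the consequences for nonbipartite flow problems.

## 2. Preliminaries

A *network* $(G,C)$ consists of a bipartite graph $G$, with $n\ge2$ sources and $m$ destinations, and a cost $C_{ij}\ge0$ on each arc. We put $C_{ij}=\infty$ for inadmissible pairs, and we do not assume that $G$ is connected. Given nonnegative supplies $a_i$ and demands $b_j$, a *feasible solution* is a nonnegative flow $x$ on the arcs with $\sum_jx_{ij}=a_i$ and $\sum_ix_{ij}=b_j$. It is *optimal* if it minimizes $\sum C_{ij}x_{ij}$.

A *sequence* is a permutation $S$ of the arcs. The algorithm GREEDY($S$) scans the arcs in that order. At $(i,j)$ it sets $x_{ij}=\min\{a_i,b_j\}$ and subtracts this amount from $a_i$ and $b_j$.

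Let $\mathrm{opt}(G,C)$ and $\mathrm{feas}(G)$ be the least sizes of an optimality family and of a feasibility family. Write $K(n,m)$ for the maximum of $\mathrm{opt}(G,C)$ over all $n\times m$ networks. Write $K(n,m,W)$ for the maximum when the finite costs are integers in $[0,W]$, where $W\ge0$ is an integer. In particular, $K(n,m,0)$ is the maximum of $\mathrm{feas}(G)$.

Given potentials $u_1,\dots,u_n$ on the sources, an arc $(i,j)$ is *tight* if it minimizes $C_{ij}-u_i$ among the arcs entering $j$. A spanning tree is *dual feasible* if all its arcs are tight for some $u$. Costs are *generic* if no cycle has alternating sum zero. In that case the tight arcs always form a forest. We use two standard consequences of linear programming duality and one enumeration result.

**Theorem 2.1.** (a) *If some feasible solution uses only arcs tight for $u$, then the optimal solutions are exactly the feasible solutions that use only those arcs.*

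(b) *Every feasible problem has an optimal solution supported on a forest which spans each component of $G$ and is tight for some $u$. If the costs are integers in $[0,W]$, one may take $u$ integral with $|u_i|\le nW$.*

(c) (Balinski and Russakoff [5]) *A complete $p\times m$ network with generic costs has $\binom{m+p-2}{p-1}$ dual feasible spanning trees.*

For the bound in (b), set one potential in each component to zero. Two sources with a common neighbor in the forest have potentials differing by an integer of absolute value at most $W$.

Deleting from $S$ an arc that receives no flow does not change the run. Arcs appended after a feasible solution has been reached receive no flow. We may therefore describe a sequence by listing only some of the arcs, with the others following in any order.

**Lemma 2.2.** (a) *The arcs of a forest can be ordered so that GREEDY returns $x$ whenever $x$ is a feasible solution supported on the forest.*

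(b) *Let $G'$ be obtained from $G$ by merging destinations with the same neighbors. Then $\mathrm{feas}(G)\le\mathrm{feas}(G')$.*

**Proof.** (a) Repeatedly list and remove an arc incident with a leaf. The remaining supply or demand of the leaf equals the value of $x$ on that arc, and that of the other endpoint is at least as large.

(b) Replace the arc from $i$ to a merged class $J$ by the arcs $(i,j)$, $j\in J$, listed consecutively. Together they ship the minimum of the remaining supply of $i$ and the total remaining demand of $J$. □

## 3. Optimality families

One source can be left to the greedy algorithm, provided a basis is prepared for the others.

**Theorem 3.1.** *Every network satisfies*
$$\mathrm{opt}(G,C)\le (n-1)\binom{m+n-3}{n-2}.$$
*The family can be chosen so that each sequence begins with all the arcs of one source.*

**Proof.** Replace the infinite costs by a large number, and then perturb all costs slightly to make them generic. There are finitely many cycles, and optimality is decided by the signs of their alternating sums. We can therefore do this so that, for every feasible problem on $G$, an optimum for the new costs is an optimum for the old ones. So we may assume that the network is complete and generic.

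Choose a source $i\ne n$ and a dual feasible spanning tree $T'$ of the network without $i$. The tree determines the potentials $u_k$, $k\ne i$, up to a common constant. Put
$$v_j=\min_{k\ne i}(C_{kj}-u_k).$$
Let $S(i,T')$ list the arcs $(i,j)$ by nondecreasing $C_{ij}-v_j$, and then the arcs of $T'$ as in Lemma 2.2(a). By Theorem 2.1(c), the number of these sequences is as claimed.

Given a feasible problem, take an optimal solution $x$ on a dual feasible tree $T$ with potentials $u$. Delete from $T$ the destinations that are leaves. The remaining tree has at least two leaves, all of which are sources. Choose such a leaf $i\ne n$, and let $j^*$ be its neighbor in that tree.

Now remove $i$ from $T$, and attach each destination $j$ that becomes isolated to a source attaining $v_j$. This gives a dual feasible tree $T'$ of the network without $i$. By genericity, $C_{ij}-v_j$ is less than $u_i$ for the leaves of $T$ adjacent to $i$, equals $u_i$ for $j=j^*$, and exceeds $u_i$ otherwise.

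Hence GREEDY($S(i,T')$) first fills those leaves from $i$, and then sends the rest of $a_i$ to $j^*$, exactly as $x$ does. The remainder of $x$ is supported on $T'$, and Lemma 2.2(a) applies. □

For $3\le n\le m$ we have $n-1\le2^{n-2}$ and $(m+n-3)/(n-2)\le6m/n$. The inequality $\binom pk\le(ep/k)^k$ gives the following.

**Corollary 3.2.** *For $3\le n\le m$, $K(n,m)\le(33m/n)^{n-2}$.*

## 4. Lower bounds

In our examples each destination has two neighbors, and an optimal solution records a comparison between them. We first bound the number of rankings that one sequence can produce in this way.

Consider a tournament in which each vertex $i$ has an ordered list $L_i$ of all its out-neighbors. A *ranking* is a linear order of the vertices. It *conforms* to the lists if, for every $i$, the members of $L_i$ ranked below $i$ form an initial segment of $L_i$. Counting the possible lengths of these segments gives no useful bound, since there may be about $(s/2)^s$ choices on $s$ vertices. Very few of those choices are transitive.

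**Lemma 4.1.** *In a tournament on $s$ vertices, at most $2^{11s}$ rankings conform to any given lists.*

The proof contracts consecutive pairs, in the spirit of Klazar's count of pattern-avoiding matrices [10].

**Proof.** Let $f(s)$ be the largest possible number of conforming rankings, with $f(0)=1$. Suppose that $s$ is the smallest counterexample, and put $\lambda=f(s)^{1/s}>2^{11}$. Then $f(t)\le\lambda^t$ for all $t\le s$. Since $f(s)\le s!$, we have $s>2^{11}$. Fix a tournament and lists attaining $f(s)$, and put $p=\lfloor s/2\rfloor$.

Let $\pi$ be a conforming ranking. Pair its first and second vertices, its third and fourth, and so on. In each of the $p$ pairs, one vertex belongs to the list of the other. Call it the *follower*, and call the other its *partner*. Let $Q$ be any set of followers, and let $P$ consist of all vertices outside $Q$. Record the following data:

1. The set $Q$ and the ranking induced on $P$. This ranking conforms to the lists restricted to $P$.
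2. For each $i\in P$, the number $e_i$ of consecutive members of $Q$ at the end of the initial segment of $L_i$ that is ranked below $i$.
3. For each vertex of $Q$, whether its partner is below it or above it.

These data determine $\pi$. For $i\in P$, item 1 identifies the last member of $L_i\cap P$ that is below $i$, if there is one. Item 2 then gives the whole initial segment. Thus, for $y\in Q$, we know on which side of $y$ lies each $i\in P$ with $y\in L_i$. The partner of $y$ is one of these vertices, and it is adjacent to $y$ in $\pi$. So it is the highest of those below $y$ or the lowest of those above $y$, and item 3 says which. Inserting each $y$ next to its partner recovers $\pi$.

Give the pair $(\pi,Q)$ the weight
$$2^{-\sum_{i\in P}e_i}\,\lambda^{-|P|}.$$
Summing over all possible data, and using $\sum_{t\ge0}2^{-t}=2$, we see that the total weight is at most
$$\sum_Q f(|P|)\lambda^{-|P|}\,2^{|P|}\,2^{|Q|}\le4^s.$$

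On the other hand, fix $\pi$ and choose $Q$ uniformly among the $2^p$ sets of followers. The expectation of $|P|$ is $s-p/2$. Any $t$ given vertices all lie in $Q$ with probability at most $2^{-t}$, so the expectation of $\sum e_i$ is at most $s$. By Jensen's inequality the total weight is at least
$$\lambda^s\,2^p\,2^{-s}\,\lambda^{-(s-p/2)}.$$
Hence $\lambda^{p/2}\le2^{3s-p}\le2^{5p+3}$. This gives $\lambda\le2^{10+6/p}\le2^{11}$, a contradiction. □

We now define a network $N(s,h)$, for positive integers $s$ and $h$. Its sources are $1,\dots,s$. For every pair $i<k$ and every integer $t$ with $|t|\le h-1$, it has a destination $j=(i,k,t)$, adjacent only to $i$ and $k$, with
$$C_{ij}=\max\{t,0\},\qquad C_{kj}=\max\{-t,0\}.$$
The network has at most $s^2h$ vertices, and its costs lie in $[0,h-1]$.

A *test* is a pair $(z,\pi)$, where $z\in\{0,\dots,h-1\}^s$, $z_1=0$, and $\pi$ is a permutation of $1,\dots,s$. There are $h^{s-1}s!$ tests. A test defines potentials
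$$u_i=z_i+\frac{\pi(i)}{s+1}.$$
The destination $(i,k,t)$ has exactly one tight arc. It comes from $i$ if $u_i-u_k>t$, and from $k$ otherwise. We say that this source *wins* the destination.

Give every destination demand one, and give every source a supply equal to the number of destinations it wins. By Theorem 2.1(a), serving each destination from its winner is the unique optimum. A sequence *passes* the test if GREEDY returns this solution.

**Proposition 4.2.** *For each $z$, a sequence for $N(s,h)$ passes at most $2^{11s}$ tests $(z,\pi)$. In all, it passes at most $s^2h\,2^{12s}$ tests.*

**Proof.** Fix a sequence $S$. Say that a destination is *owned* by the source whose arc to it comes first in $S$, and order the destinations owned by each source according to $S$. All shipments are zero or one. When the owner's arc is scanned, the demand is still untouched, so the owner serves it unless its supply is exhausted. Consequently each source serves an initial segment of the destinations it owns.

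Fix $z$, and for $i<k$ consider the destination $(i,k,z_i-z_k)$. It is won by whichever of $i,k$ has the larger value of $\pi$. Direct the pair away from the owner of this destination, and order the out-neighbors according to $S$. The resulting tournament and lists depend only on $S$ and $z$. If $S$ passes $(z,\pi)$, then the ranking $\pi$ conforms to them. Lemma 4.1 proves the first assertion.

It remains to count the vectors $z$ that occur in passed tests. Consider the first moment, possibly the start of the run, at which some source $i$ has no supply left. Until then, every destination served has been served by its owner. Hence the entire set won by $i$ is an initial segment of the destinations it owns. The number of choices for $i$ and this segment is the number of vertices of the network, which is at most $s^2h$.

Since $|u_i-u_k|<h$, the set won by $i$ determines $\lfloor u_i-u_k\rfloor$ for every $k\ne i$. This leaves at most two values for each $z_i-z_k$. As $z_1=0$, at most $s^2h\,2^{s-1}$ vectors $z$ occur. □

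The graph of $N(s,1)$ is the vertex-edge incidence graph of the complete graph on $s$ vertices. All its costs are zero, so every feasible solution is optimal.

**Corollary 4.3.** *Every feasibility family for the incidence graph of the complete graph on $n$ vertices has at least $n!/2^{11n}$ members.*

**Theorem 4.4.** *There is a constant $c>0$ such that, for $3\le n\le m$, $W\ge0$ and $r=\min\{m/n,\ n(W+1)\}$,*
$$K(n,m,W)\ge\max\left\{(cr)^{n-2},\ (6/5)^{\lfloor n/3\rfloor}\right\}.$$

**Proof.** If each sequence passes at most a fraction $\rho$ of the tests, an optimality family has at least $1/\rho$ members. In a disjoint union of networks, take one test in each component. The runs in different components do not affect each other, so the fractions multiply. Extra vertices may be added with supply or demand zero.

Suppose first that $m\ge n^2$. Take $N(n,h)$ with $h=\min\{\lfloor m/n^2\rfloor,W+1\}$, so that $nh\ge r/2$. By Proposition 4.2 and $n!\ge(n/e)^n$, the number of sequences needed is at least
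$$\frac{h^{n-1}n!}{n^2h\,2^{12n}}\ \ge\ \frac{(nh)^{n-2}}{(2^{12}e)^n}.$$
Since $n\le3(n-2)$, this is at least $(cr)^{n-2}$ for a suitable $c$.

Suppose next that $m<n^2$, so that $r=m/n<n$. Put $s=\lfloor r\rfloor$, and divide the sources into blocks of sizes between $s$ and $2s-1$. On a block of size $t$ place $N(t,1)$. This uses at most $ns\le m$ destinations. In such a block a sequence passes at most a fraction
$$2^{11t}/t!\le(2^{11}e/s)^t$$
of the tests. Hence at least $(s/(2^{11}e))^n\ge(cr)^n$ sequences are needed. This proves the first bound when $cr\ge1$, and otherwise that bound is trivial.

Finally, $N(3,1)$ is a hexagon. If a sequence begins with the arc from $i$ to the common neighbor of $i$ and $k$, it fails the test that ranks $k$ highest and $i$ second. It therefore passes at most five of the six tests. Taking $\lfloor n/3\rfloor$ disjoint hexagons gives the second bound. □

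**Corollary 4.5.** *For $3\le n\le m$,*
$$(cm/n)^{n-2}\le K(n,m)\le(33m/n)^{n-2}.$$
*If $m\le n^2$, the same bounds hold for the maximum of $\mathrm{feas}(G)$.*

Inadmissible arcs are not essential to the lower bounds for optimality. Give every missing arc the cost $h$, with $h=1$ in the disjoint unions. Since $0<u_i<h$, these arcs are never tight, and each test keeps its unique optimum. A sequence that passes a test still passes it after these arcs are deleted.

## 5. Bounds independent of the number of destinations

By Corollary 4.5, optimality with $2^n$ destinations may require $2^{\Theta(n^2)}$ sequences. We show that feasibility requires far fewer. The plan is to cover all feasible problems by $n^{O(n)}$ subgraphs, in each of which the destinations have only $O(n^3)$ distinct neighborhoods.

The subgraphs are chosen at random. Describing an assignment by source potentials and randomly perturbed values is a familiar device in online allocation [8]. The use of geometric or exponential shifts to make ties unlikely comes from graph decomposition [11,13]. We need exact feasibility, so we shall also repair almost all the ties by exchanges with destinations of larger demand.

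Assume for now that $m\le2^n$ and that no destination is isolated. Put
$$\delta=\frac1{8n^3},\qquad q=1-\delta,\qquad \Gamma=16n^4,\qquad U=\{u\in\mathbb Z^n: |u_i|\le n\Gamma\text{ for all }i\}.$$
A *catalogue* is a list of $2n$ sets of sources, possibly empty, whose sizes sum to at most $3n$. Both $|U|$ and the number of catalogues are $n^{O(n)}$.

**Algorithm** SAMPLE($G$);

**begin**

*Step 1.* Give the arcs independent scores $g_{ij}$, with $\Pr(g_{ij}=t)=\delta q^t$ for $t=0,1,\dots$.

*Step 2.* Choose $u\in U$ uniformly. For each destination $j$, sort its neighbors by nonincreasing $g_{ij}+u_i$, breaking ties by index. Keep the arcs from the first two neighbors, or from the only one.

*Step 3.* Choose a catalogue uniformly. Each destination independently chooses one of its $2n$ entries uniformly. If all sources in that entry are its neighbors, keep the arcs from them as well.

**end**

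The subgraph of kept arcs has at most $3n^3$ distinct destination neighborhoods.

For the analysis, fix the demands $b$ and a vector $u\in U$. Let $H_j$ be the set of neighbors of $j$ that maximize $g_{ij}+u_i$, and call the first of them the *leader* of $j$. Keep a pool $Q_{ik}$ for every ordered pair of distinct sources, initially empty. Examine the destinations in a fixed order of nonincreasing demand, and treat a destination $j$ with leader $i$ as follows.

- If $H_j=\{i\}$ and $j$ has a second neighbor $k$ in the order of Step 2, put $j$ in $Q_{ik}$.
- If $|H_j|\ge2$ and all the pools $Q_{ik}$, $k\in H_j\setminus\{i\}$, are nonempty, remove one destination from each and *reserve* it for $j$.
- If $|H_j|\ge2$ and one of those pools is empty, call $j$ *exceptional*.

**Lemma 5.1.** *For fixed $b$ and $u$, the probability over the scores that at least $6n$ destinations are exceptional is at most $e\,n^{-6n}$.*

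**Proof.** Fix a destination $j$. Let $E_{ik}$ be the event that $i$ is its leader and $k\in H_j\setminus\{i\}$. Let $R_{ik}$ be the event that $j$ is put in $Q_{ik}$.

Given an outcome of the scores at $j$ that lies in $E_{ik}$, add $1$ to $g_{kj}$ and any integer $t\ge2$ to $g_{ij}$. The new outcome lies in $R_{ik}$, and its probability is $q^{1+t}$ times the old one. It determines $t$, since $i$ now leads $k$ by $t-1$, and so it determines the old outcome. Therefore
$$\Pr(R_{ik})\ge\frac{q^3}{\delta}\Pr(E_{ik})\ge4n^3\Pr(E_{ik}).\tag{1}$$

During the examination, let $D$ be the number of exceptional destinations found so far, and put
$$w_{ik}=\frac{2^{-|Q_{ik}|}}{n^2},\qquad X=n^D\prod_{i\ne k}(1+w_{ik}).$$
Initially $X\le e$. Consider the effect of the next destination $j$, whose scores are independent of the past.

If $R_{ik}$ occurs, $X$ is multiplied by
$$\frac{1+w_{ik}/2}{1+w_{ik}}\le1-\frac{w_{ik}}4.$$
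Suppose that $|H_j|\ge2$, with leader $i$, and let $\sigma=\sum_{k\in H_j\setminus\{i\}}w_{ik}\le1$. If $j$ is not exceptional, $X$ is multiplied by
$$\prod_{k\in H_j\setminus\{i\}}\frac{1+2w_{ik}}{1+w_{ik}}\le e^\sigma\le1+2\sigma.$$
If $j$ is exceptional, then $\sigma\ge n^{-2}$ and $X$ is multiplied by $n$. In both cases the factor is at most $1+n^3\sigma$.

The conditional expectation of the factor is thus at most
$$1+\sum_{i\ne k}w_{ik}\left(n^3\Pr(E_{ik})-\tfrac14\Pr(R_{ik})\right),$$
which is at most $1$ by (1). So the final value of $X$ has expectation at most $e$. Since $X\ge n^D$, Markov's inequality completes the proof. □

**Lemma 5.2.** *For sufficiently large $n$, every feasible problem on $G$ is feasible on the output of SAMPLE($G$) with probability at least $n^{-O(n)}$.*

**Proof.** The probability that some score exceeds $\Gamma$ is at most $n2^ne^{-2n}\le1/4$. Also $|U|=(32n^5+1)^n$, so $|U|\,e\,n^{-6n}\le1/4$ for large $n$. By Lemma 5.1, with probability at least $1/2$ all scores are at most $\Gamma$ and every $u\in U$ has fewer than $6n$ exceptional destinations. Fix such scores.

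Apply Theorem 2.1(b) to the costs $\Gamma-g_{ij}$. We obtain $u\in U$ and a feasible solution $x$, supported on a forest, in which every supplier of $j$ belongs to $H_j$. In a forest with $n$ sources, at most $n-1$ destinations have two or more neighbors, and their degrees sum to at most $2n-2$. Their sets of suppliers, the $n$ singletons and the empty set therefore fit in one catalogue.

With probability at least $n^{-O(n)}(2n)^{-6n}$, Step 2 chooses this $u$, Step 3 chooses this catalogue, and every exceptional destination chooses its own set of suppliers. Suppose that this happens. Then $x$ uses only kept arcs, except possibly at nonexceptional destinations $j$ with $|H_j|\ge2$.

Let $j$ be such a destination, with leader $i$. For $k\in H_j\setminus\{i\}$, let $j'$ be the destination reserved for $j$ from $Q_{ik}$. It is supplied entirely by $i$, and its arcs from $i$ and $k$ are both kept. It was examined before $j$, so $b_{j'}\ge b_j\ge x_{kj}$.

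Let $j$ receive the amount $x_{kj}$ from $i$ instead of $k$, and let $j'$ receive the same amount from $k$ instead of $i$. This preserves all supplies and demands. No destination is reserved twice, so all these exchanges can be made together. Afterwards each such $j$ is supplied by its leader alone, and the solution uses only kept arcs. □

**Theorem 5.3.** *Every bipartite graph with $n$ sources has a feasibility family of size $n^{O(n)}$, whatever the number of destinations.*

**Proof.** Isolated destinations have demand zero and may be ignored. By Lemma 2.2(b) we may assume that $m\le2^n$. Bounded values of $n$ are then covered by Theorem 3.1, so let $n$ be large.

By the supply-demand form of Hall's theorem, whether $(a,b)$ is feasible on a given subgraph depends only on the signs of the numbers
$$\sum_{i\in I}a_i-\sum_{j\in J}b_j,$$
where $I$ and $J$ range over sets of sources and of destinations. These are $2^{n+m}$ linear forms in $n+m$ variables. They have $2^{O((n+m)^2)}=2^{O(4^n)}$ sign patterns.

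Let $\rho=n^{-O(n)}$ be the probability bound in Lemma 5.2, and run SAMPLE independently $M$ times. A given feasible sign pattern is infeasible on all the outputs with probability at most $e^{-\rho M}$. So for some $M=O(4^n/\rho)=n^{O(n)}$ there are $M$ outputs such that every feasible problem is feasible on one of them.

Each output has at most $3n^3$ distinct destination neighborhoods. By Lemma 2.2(b) and Theorem 3.1, it has a feasibility family of size $n^{O(n)}$. The union of these families is a feasibility family for $G$. □

The theorem extends to bounded integer costs. Listing all potentials and applying Theorem 5.3 to their tight arcs would introduce a factor $(W+1)^{n-1}$. As in Section 3, one of the potentials need not be listed.

**Theorem 5.4.** *For all $m$ and $W\ge0$, $K(n,m,W)\le(W+1)^{n-2}\,n^{O(n)}$.*

**Proof.** Let $G_n$ have one destination for every nonempty set of sources, adjacent to that set. The proof of Theorem 5.3 gives a collection $\mathcal S$ of $n^{O(n)}$ sequences, each on a subgraph of $G_n$, such that every feasible problem on $G_n$ is solved feasibly by one of them. Each begins with all the arcs of one source in its subgraph.

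Choose $S\in\mathcal S$, and let $i$ be its first source. Choose integer potentials $u_k$ for $k\ne i$, the first equal to zero and the others of absolute value at most $2nW$. Let $G'$ be the graph of tight arcs in the network without $i$, let $B_j$ be the neighborhood of $j$ in $G'$, and put $v_j=\min_{k\ne i}(C_{kj}-u_k)$, which may be infinite.

Form a sequence as follows. First list the arcs $(i,j)$ by nondecreasing $C_{ij}-v_j$. Break ties by the position in $S$ of the arc from $i$ to $B_j\cup\{i\}$, with arcs absent from $S$ coming last. Then append a member of a feasibility family for $G'$, given by Theorem 5.3 (regard $i$ as isolated in $G'$). The number of sequences so formed is at most $(4nW+1)^{n-2}n^{O(n)}$.

Given a feasible problem, take $u$ as in Theorem 2.1(b). The *type* of a destination is the set of sources with a tight arc to it. Adding up the demands of each type gives a feasible problem on $G_n$. Let $S\in\mathcal S$ solve it, and let $i$ be the first source of $S$. After a common shift, the potentials of the other sources are among those listed above.

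A neighbor $j$ of $i$ has type $\{i\}$, $B_j\cup\{i\}$ or $B_j$ according as $C_{ij}-v_j$ is less than, equal to or greater than $u_i$. So in our sequence, source $i$ first serves type $\{i\}$, and then the other types containing $i$ in the order of $S$. In the run of $S$, type $\{i\}$ is served in full by $i$, so moving it to the front changes no shipment. Hence $i$ sends the same amount to each type in the two runs, and it is exhausted before it reaches an arc that is not tight.

The remaining problem is therefore feasible on $G'$, and one of the appended sequences solves it. At every destination with remaining demand, the arcs of $G'$ are tight for $u$. By Theorem 2.1(a) the solution is optimal. □

Combining Corollary 3.2 with Theorems 4.4 and 5.4, we obtain the following.

**Corollary 5.5.** *For $3\le n\le m$, $W\ge0$ and $r=\min\{m/n,\ n(W+1)\}$,*
$$\log K(n,m,W)=\Theta(n\log 2r),$$
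*with absolute constants. For each fixed $n\ge3$,*
$$K(n,m,W)=\Theta\left(\min\{m,W+1\}^{n-2}\right).$$

## 6. Nonbipartite problems

Consider an uncapacitated flow problem with nonnegative costs. Following [1], the greedy algorithm scans ordered pairs of vertices and ships from a source to a destination along a cheapest path. If the sources and destinations are specified in advance, this is the greedy algorithm for the transportation network of cheapest path costs. Theorems 3.1 and 5.3 therefore apply as they stand. In particular, $n$ specified sources need only $n^{O(n)}$ sequences for feasibility, regardless of the size of the network.

If the sources are not specified, a sequence lists all connected pairs, and is called a *supersequence* in [1].

**Corollary 6.1.** *Every such network on $N$ vertices has an optimality family of at most $N4^N$ supersequences. Some networks on $N$ vertices require at least $(6/5)^{\lfloor N/6\rfloor}$ supersequences even for feasibility.*

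**Proof.** There are at most $2^N$ partitions of the vertices into sources and destinations. Each has an optimality family of size at most $N2^N$, by Theorem 3.1; with only one source, any sequence will do. Append the remaining connected pairs to each sequence. For the lower bound, take the disjoint hexagons of Theorem 4.4. □

## 7. Concluding remarks

For optimality in the worst case, greedy sequences save only a factor $2^{O(n)}m$ over a table with one entry for each basis. For feasibility with very many destinations they save much more. Table 1 collects the bounds.

**Table 1.** Worst-case number of sequences ($3\le n\le m$; $c>0$ is an absolute constant).

| Requirement | Lower bound | Upper bound |
|---|---|---|
| Optimality, arbitrary costs | $(cm/n)^{n-2}$ | $(33m/n)^{n-2}$ |
| Optimality, integer costs in $[0,W]$, $m\ge n^2(W+1)$ | $(cn(W+1))^{n-2}$ | $(W+1)^{n-2}n^{O(n)}$ |
| Feasibility, $m\le n^2$ | $(cm/n)^{n-2}$ | $(33m/n)^{n-2}$ |
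| Feasibility, $m\ge n^2$ | $n!/2^{11n}$ | $n^{O(n)}$ |

The lower bounds come from the uniform distribution on the tests. They therefore also limit randomized algorithms: for any distribution on sequences, some problem is solved with probability at most the reciprocal of the bound.

Several questions remain open.

(1) Do $2^{O(n)}n!$ sequences suffice for feasibility in every graph with $n$ sources? We have proved this only for $m=O(n^2)$.

(2) What is the exponential growth rate of $K(n,n)$? Theorem 3.1 shows that its base is at most $4$.

(3) Can the networks with an optimality family, or a feasibility family, of size two be recognized in polynomial time?

## References

[1] I. Adler, A.J. Hoffman and R. Shamir, Monge and feasibility sequences in general flow problems, Discrete Appl. Math. 44 (1993) 21–38.

[2] I. Adler and R. Shamir, Greedily solvable transportation networks and edge-guided vertex elimination, in: Network Optimization Problems: Algorithms, Applications and Complexity (World Scientific, 1993) 1–22.

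[3] M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen and T. Pitassi, Toward a model for backtracking and dynamic programming, Comput. Complexity 20 (2011) 679–740.

[4] N. Alon, S. Cosares, D.S. Hochbaum and R. Shamir, An algorithm for the detection and construction of Monge sequences, Linear Algebra Appl. 114/115 (1989) 669–680.

[5] M.L. Balinski and A. Russakoff, Faces of dual transportation polyhedra, Math. Programming Stud. 22 (1984) 1–8.

[6] J. Buresh-Oppenheim, S. Davis and R. Impagliazzo, A stronger model of dynamic programming algorithms, Algorithmica 60 (2011) 938–968.

[7] R.E. Burkard, B. Klinz and R. Rudolf, Perspectives of Monge properties in optimization, Discrete Appl. Math. 70 (1996) 95–161.

[8] N.R. Devanur and T.P. Hayes, The adwords problem: online keyword matching with budgeted bidders under random permutations, in: Proceedings 10th ACM Conference on Electronic Commerce (2009) 71–78.

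[9] A.J. Hoffman, On simple linear programming problems, in: V. Klee, ed., Convexity, Proceedings of Symposia in Pure Mathematics 7 (American Mathematical Society, Providence, RI, 1963) 317–327.

[10] M. Klazar, The Füredi–Hajnal conjecture implies the Stanley–Wilf conjecture, in: Formal Power Series and Algebraic Combinatorics (Springer, Berlin, 2000) 250–255.

[11] N. Linial and M. Saks, Low diameter graph decompositions, Combinatorica 13 (1993) 441–454.

[12] L. Luo and J. Yang, From cone geometry to Monge structure: local defects and global regret in high-dimensional optimal transport, arXiv:2606.04695 (2026).

[13] G.L. Miller, R. Peng and S.C. Xu, Parallel graph decompositions using random shifts, in: Proceedings 25th ACM Symposium on Parallelism in Algorithms and Architectures (2013) 196–203.

[14] S. Miyazaki, On the advice complexity of online bipartite matching and online stable marriage, Inform. Process. Lett. 114 (2014) 714–717.

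[15] R. Shamir and B. Dietrich, Characterization and algorithms for greedily solvable transportation problems, in: Proceedings First ACM-SIAM Symposium on Discrete Algorithms (1990) 358–366.
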